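# NEARLY MATCHING BOUNDS ON THE COST OF SATISFYING THE LINEARIZATIONS OF RANDOM QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study methods whose search directions satisfy the linearized constraints, when there are $m$ Gaussian quadratic equality constraints in $n=m+p$ variables and $n$ is large. The methods start at the origin, and their iterates and coefficients are polynomially bounded. We prove that, with high probability, no choice of second derivative approximations and step-lengths reduces the constraint violation by a quarter in fewer than a multiple of $\min\{(n/(p\log n))^{1/3},(n/\log n)^{1/4}\}$ iterations. If the iterates include polynomially small Gaussian errors, this bound becomes $\min\{(n/(p\log n))^{1/2},(n/\log n)^{1/3}\}$. Conversely, for $n^{1/3}\log n\le p\le n/2$, we give a method of this kind that uses only first derivatives and that, with high probability, reaches the region of quadratic convergence to a feasible point in $O((n/p)^{1/2}+\log^2 n)$ iterations. No assumption is made on the rank of the constraint gradients.

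*Key words:* Average case complexity, constrained optimization, line searches, lower bounds, Newton's method, recursive quadratic programming.

## 1. Introduction

When a recursive quadratic programming method is applied to the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\qquad c:\mathbb R^n\to\mathbb R^m,\tag{1.1}$$

its search direction at $x_k$ satisfies the linearized constraints

$$c_k+A_k^{\mathrm T}d_k=0,\tag{1.2}$$

where $c_k=c(x_k)$ and the columns of $A_k=A(x_k)$ are the constraint gradients. The objective function and the second derivative approximation only fix the remaining $p=n-m$ degrees of freedom. If $p=0$, we have Newton's method with line searches.

Powell and Yuan [11] prove global convergence of such a method when $A(x)$ has full rank everywhere. They test it on random quadratic constraints from [10]. Apart from effects of rounding errors, its failures occur when $m=n$, at points where $A(x)$ is singular. They suspect that their line search function is not to blame, and they discuss the relaxation of (1.2), although they regard the restrictions from the linearization as valuable. This raises two questions. On problems of this type, how much does (1.2) cost if everything else is chosen as well as possible? Can convergence be obtained while (1.2) is retained?

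We address these questions for a Gaussian version of the test constraints, which has no built-in solution:

$$c_i(x)=\tfrac12\begin{pmatrix}1\\x\end{pmatrix}^{\!\mathrm T}W_i\begin{pmatrix}1\\x\end{pmatrix},\qquad i=1,\dots,m.\tag{1.3}$$

The $W_i$ are symmetric, and their elements on and above the diagonal are independent normal variables of mean zero. The variance is two on the diagonal and one elsewhere. The starting point is $x_1=0$.

Our main results are lower bounds. They allow a method to know all the data and to combine all its previous directions, provided that its iterates and coefficients are polynomially bounded. In exact arithmetic with $m=n$, for example, there is with high probability no sequence of $o((n/\log n)^{1/4})$ such iterations that reduces $\|c\|$ by a quarter. One steepest descent step achieves this reduction.

If the iterates include Gaussian errors of size $n^{-40}$, and if $n^{1/3}\log n\le p\le n/\log^4 n$, we find that the least possible number of iterations lies between constant multiples of

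$$\sqrt{n/(p\log n)}\qquad\text{and}\qquad\sqrt{n/p}.\tag{1.4}$$

The upper bound is attained by an algorithm that uses only first derivatives and that reduces $\|c\|$ monotonically.

The earlier negative results on (1.2) that we know concern particular examples or limit points. Powell [8] shows that Newton's method with exact line searches can converge to a point that is not stationary, and Byrd, Marazzi and Nocedal [3] analyse this behaviour. Wächter and Biegler [14] give an example with bounds that defeats a whole class of interior point methods.

The distribution (1.3) is the quadratic case of the real version of Smale's 17th problem [12]. Montanari and Subag [6] solve such systems in polynomial time, also for higher degrees, when $p$ is at least a multiple of $\sqrt{n\log n}$. Their steps follow negative curvature and need not satisfy (1.2). Their hardness results [5, 7] concern algorithms whose output is a Lipschitz function of the data, which is not required here.

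We take the idea of orthogonal steps of prescribed lengths from Subag [13] and from [5]. Lemma 3.1 is a standard conditioning argument (see Bolthausen [2]), and the integral in Section 4 is a smoothed Kac–Rice integral [1], which we apply to whole sequences of iterates.

Section 2 defines the class of methods and the algorithm. Convergence is proved in Section 3, and the lower bounds are proved in Section 4. Section 5 discusses the results and their limitations.

## 2. The algorithm

Throughout, $n$ is sufficiently large, $C$ denotes absolute constants, and norms are Euclidean. We put $N=n+1$, we identify $\mathbb R^n$ with the orthogonal complement of the first coordinate vector $e_0\in\mathbb R^N$, and we write $\hat x=e_0+x$. Let $W[u,v]\in\mathbb R^m$ have the components $u^{\mathrm T}W_iv$. Then

$$A(x)^{\mathrm T}d=W[\hat x,d],\qquad c(x+d)=c(x)+A(x)^{\mathrm T}d+\tfrac12W[d,d].\tag{2.1}$$

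The chi-squared tail bound for $\sum_i\|W_i\|_F^2$ shows that, with probability at least $1-e^{-n}$,

$$\|W[u,v]\|\le n^2\|u\|\,\|v\|\quad\text{for all }u,v.\tag{2.2}$$

Our class of methods depends on a bound $R\ge n$ and an error level $\eta\ge0$. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal vectors in $\mathbb R^n$ that are independent of $W$.

**Condition 2.1.** We have $x_1=0$, and each iteration has the following properties.

(i) For some real $\xi_k$,
$$\xi_kc_k+A_k^{\mathrm T}d_k=0.\tag{2.3}$$

(ii) The new iterate is
$$x_{k+1}=\sum_{j=1}^k(\alpha_{kj}x_j+\beta_{kj}d_j)+\eta\zeta_k.\tag{2.4}$$

(iii) The numbers $|\xi_k|$, $\|d_k\|$, $\|x_{k+1}\|$, $|\alpha_{kj}|$ and $|\beta_{kj}|$ are at most $R$.

Part (i) includes (1.2) and its relaxation in [9]. Part (ii) includes line searches, the returns to earlier points of the watchdog technique [4], and searches in the span of all previous directions. Because $(\xi_k,d_k)$ can be multiplied by the step-length, part (iii) requires only that the iterates and steps of a line search method have norm at most $R$, if its step-lengths are in $[0,1]$.

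We now describe one member of the class. Let $\gamma\in(0,1/144]$ be a small absolute constant, which is fixed in Section 3. Starting from $\rho_1=\theta_1=1$, define

$$\beta_k=\gamma\min\Big\{\Big(\frac{p\theta_k}{n\rho_k}\Big)^{2/3},\frac1{\log n}\Big\},\qquad s_k^2=\rho_k\sqrt{\beta_k(1-\beta_k)},\tag{2.5}$$

$$\rho_{k+1}=\rho_k\sqrt{1-\beta_k},\qquad\theta_{k+1}=\theta_k+s_k^2.\tag{2.6}$$

Here $s_k>0$ will be the length of the $k$-th step, while $\rho_k$ and $\theta_k$ predict $\|c_k\|/\|c_1\|$ and $\|\hat x_k\|^2$. Let $K$ be the least $k$ such that $\rho_{k+1}\le n^{-6}$.

*Step 0.* Set $x_1:=0$ and $k:=1$.

*Step 1.* Find the shortest solution of (1.2) that is orthogonal to $x_1,\dots,x_k$. The algorithm fails if there is none, or if its length exceeds $s_k/\beta_k$.

*Step 2.* Add to this solution a vector that is orthogonal to $x_1,\dots,x_k$ and to the columns of $A_k$, chosen by any fixed rule, so that the sum $d_k$ has length $s_k/\beta_k$.

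*Step 3.* Set $x_{k+1}:=x_k+\beta_kd_k+\eta\zeta_k$. If $k<K$, set $k:=k+1$ and go to Step 1.

*Step 4.* Continue with unit steps along the shortest solutions of (1.2).

In the rest of this section and in Section 3 we assume

**Condition 2.2.** $n^{1/3}\log n\le p\le n/2$ and $0\le\eta\le n^{-40}$.

**Lemma 2.3.** *We have $K\le C\gamma^{-1}(\sqrt{n/p}+\log^2n)$.*

**Proof.** By (2.6), at most $1+12\gamma^{-1}\log^2n$ indices $k\le K$ have $\beta_k=\gamma/\log n$. For the other indices, $y_k=\theta_k/\rho_k$ lies in $[1,n]$. The sequence $\{y_k\}$ satisfies

$$y_{k+1}=y_k(1-\beta_k)^{-1/2}+\beta_k^{1/2}\ge y_k+\tfrac12\beta_ky_k+\beta_k^{1/2}.$$

Put $b=\gamma(pY/n)^{2/3}$ and $Y_*=(n/p)^{1/4}$. The number of these other indices that have $Y\le y_k<2Y$ is at most

$$1+\min\{Yb^{-1/2},2b^{-1}\}\le1+2\gamma^{-1}\sqrt{n/p}\,\min\{Y/Y_*,Y_*/Y\}^{2/3}.$$

We sum over the powers of two $Y\le n$. □

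It follows that $K\log n\le p$, so Step 2 is always possible. Further, for $k\le K$,

$$\beta_k\ge\gamma n^{-2/3},\qquad n^{-7}\le s_k^2\le1,\qquad\theta_{k+1}\le n.\tag{2.7}$$

## 3. Convergence to a feasible point

Put $u_0=e_0$, $s_0=1$ and $\theta_0=0$. Let $U_k$ be the span of $u_0,\dots,u_{k-1}$, and let $u_k$ be the normalized projection of $x_{k+1}-x_k$ on $U_k^\perp$. We count a zero projection as a failure, and after a failure we continue the orthonormal sequence by any fixed rule. Until then, $U_k$ is the span of $\hat x_1,\dots,\hat x_k$.

Define $g_k=W[u_k,u_k]/\sqrt2$. Let $G_k$ be the $m\times(n-k)$ matrix of the restriction of $W[u_k,\cdot\,]$ to $U_{k+1}^\perp$, in an orthonormal basis that is determined by $u_0,\dots,u_k$.

**Lemma 3.1.** *The elements of all the $g_k$, $G_k$ and $\zeta_k$, for $k\le K$, are independent standard normal variables.*

**Proof.** Suppose that, given the $g_j$, $G_j$ and $\zeta_j$ with $j<k$, the restrictions of the $W_i$ to $U_k^\perp$ are independent and have the orthogonally invariant distribution of (1.3). This is true for $k=0$. The given quantities determine $W[u,\cdot\,]$ for $u\in U_k$. Hence they determine $c_k$, $A_k$ and, together with $\zeta_k$, the vector $u_k$. In a basis of $U_k^\perp$ that begins with $u_k$, the leading diagonal elements give $\sqrt2g_k$, and the rest of the first rows give $G_k$. The trailing blocks are independent of both, which continues the induction. □

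We compare the true iterates, residuals and Jacobians with

$$\bar x_k=\sum_{j=0}^{k-1}s_ju_j,\qquad\bar c_1=g_0/\sqrt2,\qquad\bar c_{k+1}=(1-\beta_k)\bar c_k+s_k^2g_k/\sqrt2,\tag{3.1}$$

and with the restriction $H_k$ of $W[\bar x_k,\cdot\,]$ to $U_k^\perp$. Thus $H_0=0$ and

$$H_{k+1}=H_k|_{U_{k+1}^\perp}+s_kG_k.\tag{3.2}$$

The matrices $M_k=H_kH_k^{\mathrm T}$, $1\le k\le K+1$, are almost surely nonsingular.

By (2.5) and (2.6), $\bar c_k$ is normal with covariance $\frac12\rho_k^2I$. Therefore, with probability at least $1-n^{-2}$, we have for all the relevant $k$

$$\frac{\|g_k\|^2}m,\ \frac{2\|\bar c_k\|^2}{m\rho_k^2}\in[0.99,1.01],\qquad|\bar c_k^{\mathrm T}g_k|\le\|\bar c_k\|\log n,\qquad\|\zeta_k\|\le n.\tag{3.3}$$

In the next two lemmas we fix vectors $g_k$ and $\zeta_k$ that satisfy (3.3), so only the $G_k$ are random. Let $\mathcal S_k$ be the event

$$\|s_jH_ju_j+\beta_j\bar c_j\|\le n^{-30},\qquad1\le j<k.\tag{3.4}$$

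Each iteration deletes from $H_j$ a column that is nearly parallel to the residual, which tends to lengthen the later search directions. The next lemma shows that the terms $s_jG_j$ compensate for these deletions.

**Lemma 3.2.** *For $1\le k\le K+1$, there is a positive semi-definite matrix $\Omega$ of trace at most $m/8$ such that, for all nonzero $\lambda\in\mathbb R^m$,*

$$\mathbb E\big[1_{\mathcal S_k}e^{-\lambda^{\mathrm T}M_k\lambda/2}\big]\le(1+\theta_k\|\lambda\|^2)^{-(n-K)/2}\exp\big(1+\lambda^{\mathrm T}\Omega\lambda/\|\lambda\|^2\big).\tag{3.5}$$

**Proof.** Put $X_j=\|H_j^{\mathrm T}\lambda\|^2$ and $\omega_j=[1+(\theta_k-\theta_j)\|\lambda\|^2]^{-1}$. Then $\omega_k=1$ and $\omega_j=\omega_{j+1}/(1+\omega_{j+1}s_j^2\|\lambda\|^2)$. By (3.2), integration over $G_j$ gives

$$\mathbb E\big[e^{-\omega_{j+1}X_{j+1}/2}\mid G_0,\dots,G_{j-1}\big]=\Big(\frac{\omega_j}{\omega_{j+1}}\Big)^{(n-j)/2}\exp\big(-\tfrac12\omega_j[X_j-(\lambda^{\mathrm T}H_ju_j)^2]\big).\tag{3.6}$$

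The $j$-th condition of (3.4) is determined by $G_0,\dots,G_{j-1}$, and it implies

$$\tfrac12\omega_j(\lambda^{\mathrm T}H_ju_j)^2\le\frac{\beta_j^2(\lambda^{\mathrm T}\bar c_j)^2/\|\lambda\|^2+n^{-60}}{s_j^2(\theta_k-\theta_j)}.$$

We apply (3.6) for $j=k-1,\dots,0$, reducing each exponent $n-j$ to $n-K$. By (2.7), the terms in $n^{-60}$ sum to less than one. Thus (3.5) holds with

$$\Omega=\sum_{j=1}^{k-1}\frac{\beta_j^2\,\bar c_j\bar c_j^{\mathrm T}}{s_j^2(\theta_k-\theta_j)}.$$

For $k\ge2$, the bound $\|\bar c_j\|^2\le m\rho_j^2$ and expressions (2.5) and (2.7) give

$$\operatorname{tr}\Omega\le m\sum_{j=1}^{k-1}\frac{\beta_j}{1-\beta_j}\,\frac{s_j^2}{\theta_k-\theta_j}\le\frac{2\gamma m}{\log n}\Big(1+\log\frac{\theta_k}{s_{k-1}^2}\Big)\le18\gamma m\le\frac m8.\qquad\square$$

**Lemma 3.3.** *There is an absolute constant $\Lambda\ge1$, independent of $\gamma$, such that, for $1\le k\le K+1$ and any fixed unit vector $w$,*

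$$\mathbb P\big(\mathcal S_k\ \text{ and }\ w^{\mathrm T}M_k^{-1}w>\Lambda/(p\theta_k)\big)\le2e^{-p/10}.\tag{3.7}$$

**Proof.** Let $q=\lfloor p/8\rfloor$. We multiply (3.5) by $(2\pi)^{-m/2}(w^{\mathrm T}\lambda)^{2q}$ and integrate over $\lambda$. The left hand side becomes

$$(2q-1)!!\;\mathbb E\big[1_{\mathcal S_k}(w^{\mathrm T}M_k^{-1}w)^q(\det M_k)^{-1/2}\big].\tag{3.8}$$

On the right we use polar coordinates. If $\nu$ is uniform on the unit sphere, then comparison with a standard normal vector by Jensen's inequality gives

$$\mathbb E(w^{\mathrm T}\nu)^{4q}\le(4q/m)^{2q},\qquad\mathbb E\,e^{2\nu^{\mathrm T}\Omega\nu}\le(1-4\operatorname{tr}\Omega/m)^{-1/2}\le\sqrt2.$$

Hence the angular average is at most $4(4q/m)^q$, by the Cauchy–Schwarz inequality. The radial factor is a beta integral, whose value is

$$\theta_k^{-q-m/2}\,2^{-m/2}\,\frac{\Gamma(\frac m2+q)\,\Gamma(\frac{p-K}2-q)}{\Gamma(\frac m2)\,\Gamma(\frac{n-K}2)}\le\theta_k^{-q-m/2}\Big(\frac{4n}p\Big)^q\prod_{j=p-K+1}^{n-K}\mathbb E\chi_j^{-1},\tag{3.9}$$

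where we have used $K\le p/4$. Because $\mathbb E\chi_j^{-1}\le(j-2)^{-1/2}$ and $K\log n\le p$, the product is at most $(p!/n!)^{1/2}n^{(K+2)/2}\le e^p(p!/n!)^{1/2}$.

It remains to bound $\det M_k$ from above. Extend each $G_j$ to an operator $\tilde G_j$ on $\mathbb R^n$ by new independent normal columns for $u_1,\dots,u_j$. The $\tilde G_j$ are independent standard normal $m\times n$ matrices, and $H_k$ is a restriction of $\tilde H=\sum_{j<k}s_j\tilde G_j$. Hence

$$\mathbb E\det M_k\le\mathbb E\det\tilde H\tilde H^{\mathrm T}=\theta_k^m\,n!/p!.$$

Thus the event $\mathcal D=\{\det M_k\le e^p\theta_k^m\,n!/p!\}$ has probability at least $1-e^{-p}$. Since $(2q-1)!!\ge(q/e)^q$, these estimates give

$$\mathbb E\big[1_{\mathcal S_k\cap\mathcal D}(w^{\mathrm T}M_k^{-1}w)^q\big]\le4e^{3p/2}\big(32e/(p\theta_k)\big)^q.$$

The lemma follows from Markov's inequality and $q\ge p/10$. □

We now fix $\gamma=\min\{1/144,(4\Lambda)^{-2/3}\}$.

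**Theorem 3.4.** *If Condition 2.2 holds, then, with probability at least $1-1/n$, the algorithm does not fail, and*

$$\|c_{k+1}\|^2\le(1-\tfrac12\beta_k)\|c_k\|^2\quad(1\le k\le K),\qquad\|c_{K+1}\|\le n^{-5},\tag{3.10}$$

*where $K\le C(\sqrt{n/p}+\log^2n)$. If also $\eta=0$, then on the same event Step 4 converges to a feasible point at which $A$ has full rank, and $\|c_k\|$ tends to zero quadratically.*

**Proof.** We assume (2.2) and (3.3). We also exclude the events (3.7) for every $k$, when $w$ is $\bar c_k/\|\bar c_k\|$ or a coordinate vector. The total excluded probability is less than $1/n$.

Suppose that the iterations $j<k$ have not failed. Since $\beta_jd_j\in U_j^\perp$ has length $s_j$, and since $\|\eta\z\|$ is at most $n^{-39}$ for each error vector $\zeta=\zeta_j$, we have

$$\|s_ju_j-\beta_jd_j\|\le2n^{-39},\qquad\|\hat x_{j+1}-\bar x_{j+1}\|\le n^{-38}.$$

By (1.2) and (2.1),

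$$c(x_j+\beta_jd_j)=(1-\beta_j)c_j+\tfrac12W[\beta_jd_j,\beta_jd_j].$$

Comparison with (3.1) shows that each iteration increases $\|c_j-\bar c_j\|$ by at most $n^{-36}$. Therefore, for $j\le k$,

$$\|c_j-\bar c_j\|\le n^{-35},\qquad\big\|A_j^{\mathrm T}|_{U_j^\perp}-H_j\big\|\le n^{-36}.\tag{3.11}$$

These bounds and (1.2) imply (3.4), so $\mathcal S_k$ holds. Consequently

$$\operatorname{tr}M_k^{-1}\le\Lambda m/p\le n,\qquad\bar c_k^{\mathrm T}M_k^{-1}\bar c_k\le\Lambda n\rho_k^2/(p\theta_k).\tag{3.12}$$

By (3.11) and (3.12), the least singular value of $A_k^{\mathrm T}|_{U_k^\perp}$ is at least $1/n$. Moreover, the vector $-H_k^{\mathrm T}M_k^{-1}\bar c_k$ satisfies (1.2) to within $n^{-34}$, so it needs a correction in $U_k^\perp$ of length at most $n^{-33}$. For $k\le K$, the squared length of the solution in Step 1 is therefore at most

$$\frac{2\Lambda n\rho_k^2}{p\theta_k}\le\frac{n\rho_k^2}{2\gamma^{3/2}p\theta_k}\le\frac{s_k^2}{\beta_k^2}.$$

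The projection that defines $u_k$ is nonzero, because $s_k>n^{-39}$. By induction there is no failure, and (3.11) and (3.12) hold up to $k=K+1$.

Next, (3.1) and (3.3) give

$$\frac{\|\bar c_{k+1}\|^2}{\|\bar c_k\|^2}\le(1-\beta_k)^2+1.03\,\beta_k(1-\beta_k)+C\sqrt{\beta_k/n}\,\log n\le1-0.9\beta_k,$$

the last step being due to (2.7). Thus (3.10) follows from (3.11) and $\rho_{K+1}\le n^{-6}$.

Finally, let $\eta=0$. While the least singular value of $A_k$ is at least $1/(2n)$, Step 4 gives $\|d_k\|\le2n\|c_k\|$ and $\|c_{k+1}\|\le2n^4\|c_k\|^2$. The lengths of these steps sum to at most $4n^{-4}$, so $A$ changes by at most $4n^{-2}$. Hence the bound on the singular value persists. □

The first part of (3.10) is the sufficient decrease condition of [11] for a constant objective function, with parameter $\mu=\frac14$.

## 4. Lower bounds on the number of iterations

We now drop Condition 2.2 and consider at most $L$ iterations of any method. We assume at first that

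$$2L\le p\le n/2.\tag{4.1}$$

The left hand inequality will be removed by discarding some constraints.

By (2.1), equation (2.3) is equivalent to $W[\hat x_k,z_k]=0$, where

$$z_k=\tfrac12\xi_k\hat x_k+d_k.\tag{4.2}$$

Condition 2.1(iii) gives $\|z_k\|\le R^2-1$. We shall treat the $z_k$ as variables of integration.

A *scheme* consists of an integer $t\le L$, fixed coefficients $\alpha_{kj}$ and $\beta_{kj}$, fixed vectors $\eta\zeta_k$, and numbers $\varepsilon_k>0$. Given a scheme and arbitrary $z_1,\dots,z_t\in\mathbb R^N$, we define $x_1=0$ and

$$d_k=z_k-(e_0^{\mathrm T}z_k)\hat x_k,\tag{4.3}$$

and we obtain $x_{k+1}$ from (2.4). These points do not depend on $W$.

Put $v_k=\hat x_k/\|\hat x_k\|$. Let $V_k$ be the span of $e_0$ and of the vectors $z_j$ and $\eta\zeta_j$ with $j<k$. Then $v_k\in V_k$ and $\dim V_k\le2k-1$. Let $z_k^\perp$ be the projection of $z_k$ on $V_k^\perp$, which is nonzero for almost all choices of the $z_j$.

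Introduce independent standard normal scalars $\phi_k$, and consider the jointly normal variables

$$Y_k=v_k^{\mathrm T}W_1z_k+\varepsilon_k\phi_k,\qquad k=1,\dots,t.$$

Let $\Sigma$ be their covariance matrix, and let $\sigma^2$ be the conditional variance of $c_1(x_{t+1})$, the first constraint function at $x_{t+1}$, given $Y_1,\dots,Y_t$. The next lemma shows that either the linearized constraints are unlikely to hold, or they leave the final residual large.

**Lemma 4.1.** *We have $(\det\Sigma)^{1/2}\ge\prod_k\|z_k^\perp\|$, and at least one of the inequalities*

$$(\det\Sigma)^{1/2}\ge e^{1/(3200L)}\prod_{k=1}^t\|z_k^\perp\|,\qquad\sigma\ge0.92/\sqrt2\tag{4.4}$$

*holds.*

**Proof.** We work in the Hilbert space of random variables of finite variance, using

$$\mathbb E\,(a^{\mathrm T}W_1b)(a'^{\mathrm T}W_1b')=(a^{\mathrm T}a')(b^{\mathrm T}b')+(a^{\mathrm T}b')(b^{\mathrm T}a').$$

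The variables $Z_k=v_k^{\mathrm T}W_1z_k^\perp$ are mutually orthogonal, and they satisfy

$$\mathbb EZ_k^2=\mathbb EZ_kY_k=\|z_k^\perp\|^2,\qquad\mathbb EZ_kY_j=0\quad(j<k).$$

Let $\mathcal Y$ and $\mathcal Z$ be the spans of the $Y_k$ and the $Z_k$. Because the matrix $(\mathbb EZ_kY_j)$ is triangular, the product of the cosines of the principal angles between $\mathcal Y$ and $\mathcal Z$ is $\prod_k\|z_k^\perp\|/(\det\Sigma)^{1/2}$. This proves the first statement.

Let $\psi$ be the largest of these angles, and put $\kappa=1/(20\sqrt L)$. If $\sin\psi\ge\kappa/2$, then $\cos\psi\le e^{-\kappa^2/8}$, which gives the first part of (4.4).

Otherwise, let $P$ be the orthogonal projection on $V_{t+1}$, put $v=v_{t+1}$, and define

$$Q=e_0^{\mathrm T}W_1e_0+\kappa\operatorname{tr}(PW_1),\qquad X=v^{\mathrm T}W_1v.$$

Since $z_k^\perp$ is orthogonal to $e_0$ and to $v_k\in V_{t+1}$, the variable $Q$ is orthogonal to $\mathcal Z$. Hence its projection on $\mathcal Y$ has norm at most $\|Q\|\sin\psi$. Further,

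$$\|Q\|\le\sqrt2(1+\kappa\sqrt{3L})\le\sqrt2/0.92,\qquad\|X\|=\sqrt2,\qquad\mathbb EXQ=2[(e_0^{\mathrm T}v)^2+\kappa].$$

Therefore

$$\operatorname{dist}(X,\mathcal Y)\ge\frac{\mathbb EXQ}{\|Q\|}-\|X\|\sin\psi\ge0.92\sqrt2\,(e_0^{\mathrm T}v)^2.$$

Now $c_1(x_{t+1})=\frac12\|\hat x_{t+1}\|^2X$ and $e_0^{\mathrm T}v=1/\|\hat x_{t+1}\|$, so the second part of (4.4) holds. □

Let $J_k$ be the $m\times N$ matrix of $W[v_k,\cdot\,]$, and put

$$D_k=\det(n^{-2}I+J_kJ_k^{\mathrm T}),\qquad h_k=(2\pi)^{-N/2}\varepsilon_k^{-m}D_k^{1/2}\exp\big(-\|J_kz_k\|^2/2\varepsilon_k^2\big).$$

With each scheme we associate the random variable

$$\mathcal I=\int_{\|z_1\|,\dots,\|z_t\|\le R^2}1_{\mathcal G}\prod_{k=1}^th_k\;dz_1\cdots dz_t,\qquad\mathcal G=\big\{\|c(x_{t+1})\|\le0.8\sqrt{m/2}\big\}.\tag{4.5}$$

**Lemma 4.2.** *If (4.1) holds, then every scheme has $\mathbb E\,\mathcal I\le R^{6pL}e^{-m/(3200L)}$.*

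**Proof.** Fix the $z_k$. Let $\mathbb E'$ and $\mathbb P'$ refer to the distribution in which the $W_i$ are independent, each having the law of $W_1$ conditioned on $Y_1=\dots=Y_t=0$. Bayes' formula, applied to each constraint, gives

$$\mathbb E\Big[1_{\mathcal G}\prod_kh_k\Big]=(2\pi)^{-Nt/2}(\det\Sigma)^{-m/2}\,\mathbb E'\Big[1_{\mathcal G}\prod_kD_k^{1/2}\Big].\tag{4.6}$$

Under $\mathbb P'$, the rows of $J_k$ are independent centred normal vectors, whose common covariance is at most $I+v_kv_k^{\mathrm T}$. Hence $D_k$ is stochastically bounded by $2\det(n^{-2}I+GG^{\mathrm T})$, where $G$ is a standard normal $m\times N$ matrix.

We expand this determinant in the principal minors of $GG^{\mathrm T}$. Each minor is distributed as a product of independent $\chi_j^2$ variables with distinct $j\le N$, and $(\mathbb E\chi_j^{2L})^{1/L}\le j+L$. Thus Minkowski's inequality gives

$$(\mathbb E'D_k^L)^{1/L}\le2(1+n^{-2})^m(N+L)!\le4(N+L)!.$$

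By Hölder's inequality, the last factor of (4.6) is at most $\mathbb P'(\mathcal G)^{1/2}[4(N+L)!]^{t/2}$.

Under $\mathbb P'$, the vector $c(x_{t+1})$ is centred normal with covariance $\sigma^2I$. If the second part of (4.4) holds, then

$$\mathbb P'(\mathcal G)\le\mathbb P(\chi_m\le0.9\sqrt m)\le e^{-m/100}.$$

In both cases of Lemma 4.1, expression (4.6) is therefore at most

$$e^{-m/(3200L)}\prod_{k=1}^t\Big[2(2\pi)^{-N/2}\sqrt{(N+L)!}\;\|z_k^\perp\|^{-m}\Big].\tag{4.7}$$

We integrate over $z_t,\dots,z_1$ in this order. Let $j=\dim V_k$, which is at most $2L-1$, and let $M=N-j$, so that $M-m\ge1$. The area $a_M$ of the unit sphere in $\mathbb R^M$ satisfies $(2\pi)^{-M/2}a_M\le M/\sqrt{M!}$. Moreover,

$$\int_{\|z_k\|\le R^2}\|z_k^\perp\|^{-m}\,dz_k\le(2R^2)^j\,a_M\,R^{2(M-m)}=2^ja_MR^{2p+2}.$$

Thus each bracket of (4.7) contributes at most $2NR^{2p+2}(2N)^{(j+L)/2}\le R^{6p}$. □

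To relate $\mathcal I$ to actual iterations, we perturb their vectors (4.2). Given $v_k$, a vector $z_k^*$ and $r_k=n\varepsilon_k$, let $z_k$ be normal with

$$\text{mean }z_k^*\quad\text{and inverse covariance }\ r_k^{-2}I+\varepsilon_k^{-2}J_k^{\mathrm T}J_k.\tag{4.8}$$

The square root of the determinant of this matrix is $r_k^{-(p+1)}\varepsilon_k^{-m}D_k^{1/2}$. Hence the density of $z_k$ is at most

$$r_k^{-(p+1)}h_k\exp\Big(\frac{\|J_kz_k\|^2-\|J_k(z_k-z_k^*)\|^2}{2\varepsilon_k^2}\Big).\tag{4.9}$$

With probability at least $1-e^{-n}$, we also have

$$\|z_k-z_k^*\|\le nr_k,\qquad\|J_k(z_k-z_k^*)\|\le n\varepsilon_k.\tag{4.10}$$

The two theorems below allow every $p\ge0$. In them, $\epsilon_0$ is a sufficiently small positive absolute constant and $L\ge1$.

**Theorem 4.3.** *Let $\eta=0$, and suppose that*

$$L^3(p+L)\log R\le\epsilon_0n.\tag{4.11}$$

*With probability at least $1-e^{-\epsilon_0n/L}$, the data $W$ have the following property. For every $t\le L$, every sequence of $t$ iterations that satisfies Condition 2.1 has $\|c(x_{t+1})\|>\frac34\|c(0)\|$.*

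**Proof.** We discard $2L$ of the constraints, which preserves (2.3) and does not increase $\|c\|$. From now on $m$, $p$ and $c$ refer to the reduced system, so (4.1) holds. Apart from an event of probability $e^{-n/C}$, condition (2.2) holds and the original initial residual is at most $1.05\sqrt{m/2}$. It is therefore sufficient to exclude sequences that have

$$\|c(x_{t+1})\|\le0.79\sqrt{m/2}.\tag{4.12}$$

Fix data that satisfy (2.2) and admit such a sequence, and mark its quantities by stars. Put $r_k=R^{-12(L+1-k)}$ and $\varepsilon_k=r_k/n$. Obtain a scheme by rounding the starred coefficients towards zero to multiples of $r_1$. Draw $z_1,\dots,z_t$ successively from (4.8), the iterates being those of the scheme.

We claim that, as long as (4.10) holds,

$$\|x_k-x_k^*\|\le R^{-6}r_k.\tag{4.13}$$

Indeed, if (4.10) and (4.13) hold up to index $k$, then (4.3) gives $\|d_j-d_j^*\|\le R^3r_j$ for $j\le k$. Thus (2.4) gives

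$$\|x_{k+1}-x_{k+1}^*\|\le L\big[Rr_k+R^4r_k+2(R+1)r_1\big]\le R^6r_k=R^{-6}r_{k+1}.$$

Since $W[\hat x_k^*,z_k^*]=0$, conditions (2.2) and (4.13) imply $\|J_kz_k^*\|\le R^{-2}r_k\le\varepsilon_k/n$. On the event (4.10), the exponential in (4.9) is therefore at most $e^{3/2}$, and $\|z_k\|\le R^2$. If (4.10) holds at all $t$ steps, which has probability at least $2^{-t}$, then (4.12) and (4.13) imply $\mathcal G$. It follows that this scheme has

$$\mathcal I\ge\prod_{k=1}^t\big(r_k^{p+1}/9\big)\ge R^{-CpL^2}.$$

The number of possible rounded schemes is at most $R^{CL^3}$. By Lemma 4.2 and Markov's inequality, the probability that any of them has such a large integral is at most

$$R^{CpL^2}e^{-m/(3200L)}.$$

Because the reduced system has $p+2L$ degrees of freedom in the original notation, the theorem follows from (4.11). □

The factor $L^2$ in the last exponent counts the digits that may be needed to specify the steps, since early perturbations can be amplified on every later iteration. When the iterates include errors, these digits are not available to the method.

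In the next theorem, a *method* is any measurable rule that chooses $\xi_k$, $d_k$ and the coefficients of (2.4) from $W$, from $x_1,\dots,x_k$, and from its own random numbers. It does not know $\zeta_k,\zeta_{k+1},\dots$.

**Theorem 4.4.** *Let $\eta\ge1/R$, and suppose that*

$$L^2(p+L)\log R\le\epsilon_0n.\tag{4.14}$$

*For every method, there is probability at most $1/n$ that, for some $t\le L$, the first $t$ iterations satisfy Condition 2.1 and $\|c(x_{t+1})\|\le\frac34\|c(0)\|$.*

**Proof.** We discard $2L$ constraints as before, so it is sufficient to consider (2.2) and (4.12). We stop the method if it violates Condition 2.1. Mark its choices by stars, and put $r_k=r=R^{-12}$ and $\varepsilon_k=r/n$ for all $k$.

On each iteration, draw an auxiliary vector $z_k$ from (4.8), define $d_k$ by (4.3), and round the coefficients towards zero to multiples of $r$. We compare two processes. In the true one, these auxiliary quantities have no effect on the iterates. In the modified one, they replace the starred quantities in (2.4), and the method is given the resulting iterate.

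Consider a common history in which (4.10) has always held. In both processes, $x_{k+1}$ is normal with covariance $\eta^2I$. The estimate that follows (4.13) shows that the two means differ by at most $R^6r$. Hence the total variation distance between the two distributions is at most $R^6r/\eta\le R^{-5}$. The processes can therefore be coupled so that they agree and satisfy (4.10) throughout, except with probability $L(R^{-5}+e^{-n})$.

In the modified process, $z_k^*$ is calculated at the actual iterate $x_k$, so $J_kz_k^*=0$. By (4.9), the conditional density of $z_k$ is at most $r^{-(p+1)}h_k$. Further, the iterates are those of the scheme that is formed from the rounded coefficients and the vectors $\eta\zeta_k$.

There are at most $R^{CL^2}$ choices of $t$ and of the rounded coefficients. We sum over them and integrate over $W$ and the $\zeta_k$. By Lemma 4.2, the probability that the modified process reaches (4.12), with (4.10) always holding, is at most

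$$R^{CL^2}\,r^{-(p+1)L}\,R^{6pL}e^{-m/(3200L)}\le R^{CpL}e^{-m/(3200L)}.$$

Condition (4.14) makes this at most $e^{-n/(CL)}$, and it implies $L\le n^{1/3}$. Thus the sum of all the exceptional probabilities is less than $1/n$. □

The two sides of (1.4) can now be put together.

**Corollary 4.5.** *Let $R=n^{40}$, $\eta=1/R$ and $n^{1/3}\log n\le p\le n/\log^4n$. With probability at least $1-1/n$, the algorithm of Section 2 satisfies Condition 2.1 and achieves $\|c\|\le n^{-5}$ within $C\sqrt{n/p}$ iterations. For every method that satisfies Condition 2.1, the probability of reducing $\|c\|$ by a quarter within $C^{-1}\sqrt{n/(p\log n)}$ iterations is at most $1/n$.*

**Proof.** Apply Theorems 3.4 and 4.4. In this range of $p$ we have $\log^2n\le\sqrt{n/p}$, and the stated value of $L$ is at most $p$. □

## 5. Discussion

The lower bounds are due to the linearized constraints, and not to any difficulty in reducing the residual. To see this, let $p=o(n)$ and take the steepest descent step $d=-A_1c_1/(2n)$ from the origin. The vector $c_1=c(0)$ is independent of the standard normal matrix $A_1$, so the second and fourth moments of the singular values of $A_1$ give, in probability,

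$$\|c_1+A_1^{\mathrm T}d\|^2/\|c_1\|^2\to\tfrac12,\qquad\|d\|^2\to\tfrac18.$$

The term $\frac12W[d,d]$ is conditionally centred normal with covariance $\frac12\|d\|^4I$. Hence $\|c(d)\|^2/\|c(0)\|^2\to33/64$, which is less than $9/16$. One such step therefore makes the reduction that, by Theorem 4.3, takes a power of $n$ iterations under (1.2) when $p\le n^{1-\delta}$ for a fixed $\delta>0$ and $R$ is polynomial in $n$.

For the constraints (1.3), this supports the opinion in [11] that the line search function is not the source of the difficulties when $m=n$, and it supports their suggestion that (1.2) should be relaxed. Changing the merit function, the penalty parameter or the matrices of the quadratic programming subproblem cannot remove the slow progress. Neither can multiplying $c_k$ by a scalar in (1.2). A relaxation has to change the direction of the linearized residual, as trust region steps do. On the other hand, Theorem 3.4 shows that $n^{1/3}\log n$ degrees of freedom are enough to reach a feasible point with (1.2) and a sufficient decrease on every iteration.

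The bounds match, up to the factor $\sqrt{\log n}$, only under the conditions of Corollary 4.5. In exact arithmetic a gap remains between the exponents $\frac13$ and $\frac12$ of $n/p$. We have no upper bound when $p<n^{1/3}\log n$. In particular, our lower bounds for $m=n$ show that progress is slow, but they do not show that Newton's method converges to a singular point.

The upper bound concerns feasibility only, and it depends on the orthogonality and the prescribed lengths of the steps. We have not proved it for the usual least norm direction with backtracking. Second order corrections are not covered by Condition 2.1. Finally, all the results are asymptotic and use the Gaussian distribution (1.3), and we have not tested the algorithm numerically.
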